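# A Short Convergence Proof for Stochastic Primal-Dual Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the high-probability convergence theorems of Jeong, Lee and He for stochastic primal-dual Q-learning (SPD Q-learning) under a time-varying state-action distribution. The proof consists of one telescoping sum, valid on every sample path, followed by the Hoeffding–Azuma inequality. The duality gap guarantee and the policy guarantee are obtained by evaluating the resulting inequality at two points. The algorithm, the step sizes and the explicit constant are unchanged, and the sample complexity for the policy improves from $(1-\alpha)^{-6}$ to $(1-\alpha)^{-4}$ in the discount factor $\alpha$. We also correct a misprinted exponent in the original duality gap theorem and show that the correction is necessary.

**Keywords:** Reinforcement learning (RL), Q-learning, Saddle point problem, Sample complexity

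## 1. Introduction

An agent in reinforcement learning (RL) must find a good policy for a Markov decision process (MDP) that it knows only through sampled transitions. In off-policy learning the agent does not choose the distribution of these samples. That distribution is usually unknown, and it may change while the agent learns.

One approach writes the Bellman equation as a linear program (LP) and applies stochastic gradient steps to its Lagrangian. Chen and Wang (2016) analyzed such a method under uniform sampling. Jeong, Lee and He (2018), abbreviated JLH below, introduced SPD Q-learning and obtained convergence rates under an unknown, slowly varying distribution. Later, Cheng et al. (2020) and Jin and Sidford (2020) obtained sharper rates for mirror descent methods that choose their own queries to a generative model. Wolter and Sutter (2025) studied a regularized two-timescale method along a single trajectory. These later results concern other algorithms, and we know of no proof of the JLH theorems besides the original one.

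*Statement of Contributions:* The original proof takes conditional expectations at its first step. This leaves a martingale built from squared distances of projected iterates, whose increments and variance must be estimated separately before Bernstein's inequality applies. The supporting estimates occupy four appendices, and a further calculation converts the duality gap into a policy error. We simplify this as follows.

1. We telescope before taking any expectation. The remaining martingale is linear in the sampled gradient, so no projection has to be expanded and no variance has to be estimated. One bound on the gradient, obtained by counting its seven terms, serves for both the telescoping sum and the martingale.
2. We derive both theorems from the same inequality, with the constant $\kappa$ of JLH. This removes the conversion from gap to policy error and the factor $(1-\alpha)^{-2}$ that it costs.

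The tools are not new. Telescoping against a moving comparison point is due to Zinkevich (2003). Following a pathwise bound by a martingale inequality is the online-to-batch argument; see Cesa-Bianchi et al. (2004) and, for saddle points, Nemirovski et al. (2009). Cheng et al. (2020) treat the primal and dual variables of an MDP as one online learner, and the idea of comparing with the value function of the output policy is theirs. The moving multiplier $M_k^{-1}\lambda^*$ already appears in JLH. Our contribution is to combine these ideas into a complete proof for SPD Q-learning.

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the theorems, Section 5 proves them, and Section 6 concludes. The appendices contain two counterexamples concerning the statements and are not used in the proof.

**Notation:** Inequalities between vectors are entrywise. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\Pi_{\mathcal Z}$ for Euclidean projection onto a closed convex set $\mathcal Z$.

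## 2. Preliminaries

### 2.1 Problem formulation

Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, discount factor $\alpha\in[0,1)$, and random rewards in $[0,\sigma]$, where $\sigma\ge1$. Put

$$
n:=|\mathcal S||\mathcal A|,\qquad B:=\frac{\sigma}{1-\alpha},\qquad \eta:=\frac{\sigma}{|\mathcal S|}\mathbf 1\in\mathbb R^{|\mathcal S|}.
$$

We assume $n\ge2$, since for $n=1$ both errors studied below are identically zero. Let $P\in\mathbb R^{n\times|\mathcal S|}$ be the transition matrix and $R\in\mathbb R^n$ the vector of mean rewards. Define the matrix $E$ by $(EV)(s,a)=V(s)$.

The value functions of a stochastic policy $\pi$ have entries in $[0,B]$ and satisfy the Bellman equations

$$
Q^\pi=R+\alpha PV^\pi,\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).\tag{1}
$$

There is an optimal policy $\pi^*$, with value functions $Q^*,V^*$, such that $V^*\ge V^\pi$ for every $\pi$ (Puterman, 1994, Chapter 6).

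### 2.2 LP formulation of dynamic programming

The LP of JLH minimizes $\eta^\top V$ subject to $Q\le EV$ and $Q=R+\alpha PV$. With $x=(Q,V)$ and $y=(\lambda,\mu)$, its Lagrangian, called $L_I$ in JLH, is

$$
L(x,y):=\eta^\top V+\mu^\top(R+\alpha PV-Q)+\lambda^\top(Q-EV).
$$

The reference solution is $x^*=(Q^*,V^*)$, $y^*=(\lambda^*,\lambda^*)$. Here

$$
\lambda^*(s,a):=\sigma\sum_{t\ge0}\alpha^t\,\mathbb P[s_t=s,\ a_t=a]
$$

for the process that starts from a uniform state and follows $\pi^*$. This definition gives

$$
\lambda^*\ge0,\qquad \|\lambda^*\|_1=B,\qquad E^\top\lambda^*=\eta+\alpha P^\top\lambda^*,\qquad R^\top\lambda^*=\eta^\top V^*,\tag{2}
$$

where the third relation comes from separating the term $t=0$. We use only (2), so the optimal policy need not be unique. The last two relations imply, for every $x$,

$$
L(x,y^*)=(\eta+\alpha P^\top\lambda^*-E^\top\lambda^*)^\top V+R^\top\lambda^*=\eta^\top V^*.\tag{3}
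$$

## 3. Stochastic Primal-Dual Q-Learning Algorithm

At iteration $k$, the algorithm observes a state-action pair $i_k=(s_k,a_k)$, a reward $r_k$ and a next state $s_k'$. It also draws an independent uniform pair $j_k=(\hat s_k,\hat a_k)$. Let $\mathcal F_k$ be the $\sigma$-field generated by all draws before iteration $k$.

**Assumption 1.** Given $\mathcal F_k$, the pair $i_k$ has distribution $\tau_k$, and $(r_k,s_k')$ is generated by the MDP at $i_k$. There is $\zeta>0$ such that $\tau_k(s,a)\ge\zeta$ for all $k,s,a$.

This is the sampling model of the analysis in JLH, whose Section 5 uses gradients that are unbiased given $\mathcal F_k$. Appendix B shows that prescribing only the marginal law of $i_k$ would not suffice.

Put $M_k:=\operatorname{diag}(\tau_k)$ and $W:=B/\zeta$. The constraint sets are

$$
\mathcal X:=[0,B]^{n+|\mathcal S|},\qquad
\mathcal Y:=\{\lambda\in[0,B]^n:E^\top\lambda\ge\eta\}\times[0,W]^n,\qquad
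\mathcal Z:=\mathcal X\times\mathcal Y.
$$

**Algorithm 1 (SPD Q-learning).** Write $z_k=(x_k,y_k)=(Q_k,V_k,\lambda_k,\mu_k)$. Start from any $z_0\in\mathcal X\times[0,B]^n\times[0,W]^n$, and for $k=0,\dots,T-1$ set

$$
z_{k+1}=\Pi_{\mathcal Z}(z_k-\gamma_kg_k),\qquad
g_k:=\begin{bmatrix}
n\lambda_k(j_k)\,e_{j_k}-\mu_k(i_k)\,e_{i_k}\\[2pt]
\sigma e_{\hat s_k}-n\lambda_k(j_k)\,e_{\hat s_k}+\alpha\mu_k(i_k)\,e_{s_k'}\\[2pt]
n\,[V_k(\hat s_k)-Q_k(j_k)]\,e_{j_k}\\[2pt]
[Q_k(i_k)-r_k-\alpha V_k(s_k')]\,e_{i_k}
\end{bmatrix}.\tag{4}
$$

These are the four updates of JLH, stacked into one vector. By inspection, $g_k=(\nabla_x\ell_k,-\nabla_y\ell_k)$ at $z_k$, where

$$
\ell_k(x,y):=\sigma V(\hat s_k)+\mu(i_k)\,[r_k+\alpha V(s_k')-Q(i_k)]+n\lambda(j_k)\,[Q(j_k)-V(\hat s_k)]
$$

is the sampled Lagrangian. For $\mathcal F_k$-measurable arguments, Assumption 1 gives

$$
\mathbb E[\ell_k(x,(\lambda,\mu))\mid\mathcal F_k]=L(x,(\lambda,M_k\mu)).\tag{5}
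$$

**Definition 1 (Averages and dual policy).** Let

$$
\hat x_T:=\frac1T\sum_{k<T}x_k,\qquad
\hat y_T=(\hat\lambda_T,\hat\mu_T):=\frac1T\sum_{k<T}(\lambda_k,M_k\mu_k),\qquad
\hat\pi_T(a|s):=\frac{\hat\lambda_T(s,a)}{\sum_b\hat\lambda_T(s,b)}.
$$

The denominator is positive for $T\ge2$, because $y_1\in\mathcal Y$.

## 4. Main Result

**Assumption 2.** For some $\gamma_0,\beta_0>0$ and all $k\ge0$,

$$
\gamma_k=\frac{\gamma_0}{\sqrt{k+1}},\qquad \|M_k^{-1}-M_{k+1}^{-1}\|_2\le\beta_k:=\frac{\beta_0}{k+1}.
$$

JLH also assume that $M_k$ converges, which we do not need.

**Definition 2 (Pseudo duality gap).** Let $D(x,y):=L(x,y^*)-L(x^*,y)$.

Both theorems use the constant $\kappa:=\max\{\kappa_1,\kappa_2\}$ of JLH, where

$$
\begin{aligned}
\kappa_1&:=\left(\frac{12+4\beta_0}{\zeta^2n^2\gamma_0}+26\gamma_0\right)^2,\\
\kappa_2&:=(2184+416\sqrt{26})\gamma_0^2+(1066+416\sqrt{26})\gamma_0+832+16\sqrt{26}.
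\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$ and $\delta\in(0,1/e)$. If*

$$
T\ge\kappa\,\frac{\sigma^4|\mathcal S|^4|\mathcal A|^4}{\zeta^4(1-\alpha)^4}\,\frac1{\varepsilon^2}\ln\frac1\delta,
$$

*then $D(\hat x_T,\hat y_T)\le\varepsilon$ with probability at least $1-\delta$.*

The corresponding display in JLH has $\sigma^2$ in place of $\sigma^4$. This is a misprint. The paragraph after their theorem states the bound with $\sigma^4$, and that is the form from which their policy bound follows. Appendix A proves that the version with $\sigma^2$ is false.

**Theorem 2.** *Under the same hypotheses, if*

$$
T\ge\kappa\,\frac{\sigma^2|\mathcal S|^6|\mathcal A|^4}{\zeta^4(1-\alpha)^4}\,\frac1{\varepsilon^2}\ln\frac1\delta,
$$

*then $\|V^*-V^{\hat\pi_T}\|_\infty\le\|V^*-V^{\hat\pi_T}\|_1\le\varepsilon$ with probability at least $1-\delta$.*

Theorem 2 implies the policy theorem of JLH, which has $(1-\alpha)^6$ in the denominator and bounds only the $\infty$-norm.

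## 5. Convergence Analysis

For $x\in\mathcal X$, define

$$
y_k^*:=(\lambda^*,M_k^{-1}\lambda^*),\qquad u_k:=(x,y_k^*),\qquad \rho_k(x):=g_k^\top(z_k-u_k).
$$

By (2) and $\tau_k\ge\zeta$, the comparison point $u_k$ lies in $\mathcal Z$. It moves by $O(\beta_k)=O(\gamma_k^2)$ per iteration, so its motion has the same order as the usual quadratic error of a gradient step.

**Lemma 1 (Pathwise bound).** *Let $C:=(2n+2\beta_0)/\gamma_0+49\gamma_0$. On every sample path and for every $x\in\mathcal X$,*

$$
|\rho_k(x)|\le7W^2,\qquad \sum_{k<T}\rho_k(x)\le CW^2\sqrt T.
$$

**Proof.** Since $\tau_k$ is a probability vector, $n\zeta\le1$, and hence $nB\le W$. Also $r_k+\alpha V_k(s_k')\in[0,B]$. Each of the seven coordinate vectors in (4) therefore has a coefficient of absolute value at most $W$, so

$$
\|g_k\|_2\le\|g_k\|_1\le7W.
$$

The points $z_k$ and $u_k$ have at most $4n$ coordinates, all in $[0,W]$. This gives the first claim, and it shows that $d_k:=\|z_k-u_k\|_2^2\le4nW^2$.

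Projection onto $\mathcal Z$ does not increase the distance to $u_k\in\mathcal Z$, so

$$
\|z_{k+1}-u_k\|_2^2\le d_k-2\gamma_k\rho_k(x)+49\gamma_k^2W^2.
$$

The matrices $M_k$ are diagonal, so $\|u_k-u_{k+1}\|_1\le\beta_k\|\lambda^*\|_1\le\beta_kW$. Hence

$$
d_{k+1}-\|z_{k+1}-u_k\|_2^2=(u_k-u_{k+1})^\top(2z_{k+1}-u_k-u_{k+1})\le2\beta_kW^2.
$$

Adding these two inequalities and dividing by $2\gamma_k$ gives

$$
\rho_k(x)\le\frac{\sqrt{k+1}}{2\gamma_0}(d_k-d_{k+1})+\left(\frac{49\gamma_0}{2}+\frac{\beta_0}{\gamma_0}\right)\frac{W^2}{\sqrt{k+1}}.
$$

The second claim follows by summing, because $\sum_{k<T}(k+1)^{-1/2}\le2\sqrt T$ and

$$
\sum_{k<T}\sqrt{k+1}\,(d_k-d_{k+1})\le\sum_{k<T}\bigl(\sqrt{k+1}-\sqrt k\bigr)d_k\le4nW^2\sqrt T.\qquad\blacksquare
$$

We use the following standard concentration inequality (Hoeffding, 1963; Azuma, 1967). It is Lemma A.7 of Cesa-Bianchi and Lugosi (2006), applied to martingale differences lying in predictable intervals of length $2c$.

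**Lemma 2 (Hoeffding–Azuma inequality).** *If $\xi_k$ is $\mathcal F_{k+1}$-measurable and $|\xi_k|\le c$ for all $k$, then for $p\in(0,1)$, with probability at least $1-p$,*

$$
\sum_{k<T}\mathbb E[\xi_k\mid\mathcal F_k]\le\sum_{k<T}\xi_k+c\sqrt{2T\ln(1/p)}.
$$

**Proposition 1 (Duality gap bound).** *Let $\delta\in(0,1/e)$. With probability at least $1-\delta$, simultaneously for all $x\in\mathcal X$,*

$$
L(\hat x_T,y^*)-L(x,\hat y_T)\le\frac{W^2}{\sqrt T}\Bigl(C+10\sqrt{\ln(4^n/\delta)}\Bigr)\le n^2W^2\sqrt{\frac{\kappa\ln(1/\delta)}{T}}.\tag{6}
$$

**Proof.** Fix $x\in\mathcal X$. Since $\ell_k$ is affine in each of its two arguments,

$$
\rho_k(x)=\ell_k(x_k,y_k^*)-\ell_k(x,y_k).
$$

The function $L$ is also affine in each argument, so (5) gives

$$
\frac1T\sum_{k<T}\mathbb E[\rho_k(x)\mid\mathcal F_k]=L(\hat x_T,y^*)-L(x,\hat y_T).
$$

Apply Lemma 2 with $c=7W^2$ and $p=\delta/4^n$, and then Lemma 1. As $7\sqrt2<10$, the first inequality of (6) fails at this $x$ with probability at most $\delta/4^n$. The box $\mathcal X$ has at most $4^n$ vertices, so with probability at least $1-\delta$ the inequality holds at all of them. Its left side is affine in $x$, so it then holds throughout $\mathcal X$.

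The second inequality only compares constants. From $2\le n\le1/\zeta$ we get

$$
C\le\frac{6+2\beta_0}{\zeta^2\gamma_0}+13n^2\gamma_0=\frac{n^2}{2}\sqrt{\kappa_1}.
$$

From $\ln(1/\delta)\ge1$, $1+n\ln4\le n^2$ and $\kappa_2\ge400$ we get

$$
10\sqrt{\ln(4^n/\delta)}\le10n\sqrt{\ln(1/\delta)}\le\frac{n^2}{2}\sqrt{\kappa_2\ln(1/\delta)}.
$$

Each of the two terms is thus at most $\tfrac12n^2\sqrt{\kappa\ln(1/\delta)}$. $\blacksquare$

### 5.1 Proof of Theorem 1

Take $x=x^*$ in (6). The left side is $D(\hat x_T,\hat y_T)$. The hypothesis on $T$ reads $T\ge\kappa n^4W^4\varepsilon^{-2}\ln(1/\delta)$, so the right side is at most $\varepsilon$. $\blacksquare$

### 5.2 Proof of Theorem 2

Write $\pi=\hat\pi_T$ and take $x=(Q^\pi,V^\pi)\in\mathcal X$ in (6). This random choice is allowed because (6) holds for all $x$ simultaneously.

The first equation of (1) makes the $\hat\mu_T$ term of $L(x,\hat y_T)$ vanish. The second makes the $\hat\lambda_T$ term vanish, since $\hat\lambda_T(s,\cdot)$ is a multiple of $\pi(\cdot|s)$. Hence $L(x,\hat y_T)=\eta^\top V^\pi$. By (3) and $V^*\ge V^\pi$, the left side of (6) equals

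$$
\eta^\top(V^*-V^\pi)=\frac{\sigma}{|\mathcal S|}\,\|V^*-V^\pi\|_1.
$$

The hypothesis on $T$ makes the right side at most $\sigma\varepsilon/|\mathcal S|$. $\blacksquare$

## 6. Conclusion

Both convergence guarantees for SPD Q-learning follow from one pathwise estimate and the Hoeffding–Azuma inequality. The middle expression in (6) is sharper than the stated theorems. For fixed $\gamma_0$ and $\beta_0$, it replaces the factor $\kappa n^4\ln(1/\delta)$ in both sample sizes by $O(n^2+\ln(1/\delta))$. We have not addressed two questions.

1. *Dependent samples.* Lemma 1 uses no independence, so it also holds along a single trajectory. An extension to that setting must replace (5), and by Appendix B its bound must depend on an additional quantity such as a mixing time.
2. *The primal policy.* Like the theorems of JLH, ours give no rate for the greedy policy of the averaged Q-function.

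## Appendix A. The exponent of $\sigma$ in Theorem 1

In both appendices, take $\alpha=1/2$, $\gamma_0=\beta_0=1$ and $z_0\in\mathcal Z$. By the definition of $\mathcal Y$, and by (1) and (3),

$$
E^\top\hat\lambda_T\ge\eta,\qquad D(\hat x_T,\hat y_T)=\hat\lambda_T^\top(EV^*-Q^*).\tag{7}
$$

**Proposition 2.** *Theorem 1 is false if $\sigma^4$ is replaced by $\sigma^2$.*

**Proof.** Take one state and two actions, sampled independently and uniformly, so that $\zeta=1/2$. Let $\varepsilon=1/2$ and $\delta=1/4$. The modified theorem allows $T=\lceil c\sigma^2\rceil$ for an absolute constant $c$.

For $\sigma\ge2$, put $h=\sigma^{-2}$. In instance $m\in\{1,2\}$, rewards take the values $0$ and $\sigma$. Action $m$ pays $\sigma$ with probability $1/2-h$, and the other action does so with probability $1/2+h$. Let $\mathbb P_m$ be the law of the run.

By (7), the events $A_m:=\{\hat\lambda_T(m)\ge\sigma/2\}$ cover the sample space. In instance $m$, the event $A_m$ implies $D=2h\sigma\hat\lambda_T(m)\ge1>\varepsilon$.

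The Kullback–Leibler divergence between $\mathbb P_1$ and $\mathbb P_2$ is

$$
2hT\ln\frac{1+2h}{1-2h}=O(\sigma^{-2}).
$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathbb P_1[A_1]+\mathbb P_2[A_2]\ge1-O(\sigma^{-1})$. For large $\sigma$, one instance therefore has failure probability greater than $\delta$. $\blacksquare$

## Appendix B. The conditioning in Assumption 1

**Proposition 3.** *If Assumption 1 prescribes only the marginal law of $i_k$, then no sample size depending only on the parameters in Theorems 1 and 2 guarantees either conclusion. This holds even along a stationary ergodic trajectory.*

**Proof.** Take two states, two actions, $\sigma=1$ and $\varepsilon=\delta=1/5$, and fix any $T\ge2$. The state starts uniformly and switches with probability $p\in(0,1)$ at each step, regardless of the action. Actions are chosen uniformly. Every $i_k$ then has the uniform marginal law, so $\zeta=1/4$ and $M_k$ is constant.

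In instance $m\in\{1,2\}$, the reward is $0$ at the pair $(2,m)$ and $1$ elsewhere. Run both instances with the same states, actions and auxiliary draws. With probability $(1-p)^T/2$, the trajectory stays in state $1$ through time $T$, and the two outputs coincide. Hence in some instance $m$, with probability at least $(1-p)^T/4$,

$$
\hat\lambda_T(2,m)\ge\hat\lambda_T(2,3-m).
$$

On this event, (7) gives $D=\hat\lambda_T(2,m)\ge1/4$. Also $V^*(2)-V^{\hat\pi_T}(2)\ge\hat\pi_T(m|2)\ge1/2$. Both errors exceed $\varepsilon$, and $(1-p)^T/4>\delta$ for small $p$. $\blacksquare$
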